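# A logarithmic freezing law for homophilous opinion dynamics on rapidly rewiring directed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ agents who copy one of $q$ opinions along the links of a rewiring directed graph. The confidence rule and the positive link-breaking probabilities need not be symmetric. We show that weak homophily, a condition on the emergent game, forces consensus or polarization after logarithmically many opinion changes per agent. If students rewire broken links and opinion updating is rare, the expected number of changes per agent is at most $24q\gamma^{-1}\log(N/\gamma)$ from every initial state, where $\gamma$ measures homophily. This order is attained. If either end may rewire, the bound $O(\log N)$ holds for symmetric parameters or large degree. For symmetric parameters with equal in-group breaking probabilities, weak homophily is also necessary. We then drop time-scale separation. For student rewiring, an infinite population of any degree and a sufficiently small fixed updating probability, the mean number of changes per agent by time $t$ is $O(\log t)$ for almost every initial opinion distribution. This can fail when homophily is too weak relative to the updating probability.

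## 1 Introduction

A debate can end in consensus, or in camps that no longer listen to each other. It can also remain open, with agents moving between opinions indefinitely. Which feature of social rewiring closes a debate?

Wang, Liu and Wu [1] studied three opinions on a dynamical directed graph. The mean durations of the links form the payoff matrix of an emergent game. Under weak homophily, they showed that bi-polarization is stable exactly when this game has an internal Nash equilibrium. Their result is local, uses a symmetric game, and takes two limits: rare opinion updating and infinite population. With more opinions or asymmetric attitudes, persuasion can run in cycles. Computing eigenvalues at equilibria then says little about the fate of the population.

Global results are known when links carry no bias. In a well-mixed population with a symmetric confidence relation, the expected number of opinion changes equals the initial number of compatible pairs [2]. This can be of order $N$ per agent. Arbitrary fixed confidence rules admit a polynomial bound [3]. Logarithmic or polylogarithmic bounds are known for particular conformist rules [4, 5]. For homophilous rewiring beyond rare updating, two opinions have been treated by a pair approximation [6].

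We prove that weak homophily closes the debate for any number of opinions and any confidence rule. Under rare updating and student rewiring, the population freezes after $O(\log N)$ changes per agent from every initial state (Theorem 1). Theorem 2 treats rewiring by either end, and shows that weak homophily is necessary and sufficient in a symmetric class containing the parameters of [1]. Theorem 3 gives an $O(\log t)$ law for student rewiring at a small fixed updating probability, in an infinite population and for almost every initial distribution. It uses no closure approximation. Thus either of the two limits in [1] can be dropped.

The main proofs do not use a Lyapunov function. In a finite population we compare a path with a reversed path, in the spirit of fluctuation theorems [7]. In an infinite population we use a volume form familiar from replicator dynamics [8]. Playing exponential volume growth against a polynomially growing reachable set is an idea of Cheung and Piliouras [9]. The new observation is that under homophily *every opinion change* contributes a definite amount of expansion, even near the boundary of the simplex.

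Section 2 defines the model. Sections 3 and 4 prove the two logarithmic laws. Section 5 applies them to [1] and tests their sharpness, and Section 6 concludes.

## 2 Co-evolutionary model

There are $N\ge2$ agents and $LN$ directed links, where $L\ge1$ is an integer. A link $(i,j)$ makes $j$ a teacher of the student $i$. Unlike [1], we allow loops and parallel links, so links move independently while opinions are held fixed.

The opinion set is $P=\{1,\dots,q\}$ with $q\ge2$. Let $n_a$ count the agents with opinion $a$, let $x_a=n_a/N$, and let $e_a$ be the $a$th unit vector.

### 2.1 Opinion dynamics

At rate 1, each agent picks one of her outgoing links uniformly, if she has any. If she holds $a$ and the teacher holds $b$, she adopts $b$ with probability $c_{ab}\in[0,1]$. We set $c_{aa}=0$. The pair $(a,b)$ is *active* if $c_{ab}>0$, and we assume that some pair is active.

A state is *frozen* if $n_an_b=0$ for every active pair. It is then a consensus, or a polarization into camps that cannot persuade one another.

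### 2.2 Linking dynamics

Each link is selected at rate $\rho=(1-\phi)/(\phi L)$. Hence an event is an opinion update with probability $\phi$, as in [1]. A selected link whose student holds $a$ and whose teacher holds $b$ breaks with probability $k_{ab}\in(0,1]$. One end keeps the link, and the other is replaced by a uniformly chosen agent. We consider two rules.

* **Rule S.** The student keeps the link, and every agent has exactly $L$ outgoing links.
* **Rule E.** Either end keeps the link, each with probability $1/2$.

The emergent game is the matrix $M_{ab}=1/k_{ab}$. Put
$$f_a(x)=\sum_bM_{ab}x_b,\qquad F_a=Nf_a,\qquad Z=\sum_an_aF_a,\qquad k_*=\min_{a,b} k_{ab}.$$

**Definition 1.** *Weak homophily* holds if $k_{aa}<k_{ab}$ for every active pair $(a,b)$. Its strength is
$$\gamma=\min_{(a,b)\ \mathrm{active}}\frac{M_{aa}-M_{ab}}{\max_dM_{ad}}\in(0,1).$$

The *three-opinion model* of [1] has opinions $+,\odot,-$ on a line. Here $c_{ab}=1$ for adjacent opinions and $c_{ab}=0$ otherwise, and $k_{ab}=K_r$ at distance $r$. Definition 1 then reads $K_0<K_1$, in agreement with [1].

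## 3 The emergent game bounds the number of opinion changes

**Lemma 1.** Fix $N$ and let $\phi\to0^+$. The counts converge in law to the Markov chain that jumps from $n$ to $n-e_a+e_b$ at rate $n_an_br_{ab}(n)$, where
$$r_{ab}=\frac{c_{ab}M_{ab}}{F_a}\quad(\text{Rule S}),\qquad r_{ab}=\frac{c_{ab}M_{ab}}{F_a}\,G\!\left(\frac{F_a}{Z}\right)\quad(\text{Rule E}),\tag{1}$$
and $G(w)=1-(1-w)^{LN}$.

**Proof.** With opinions fixed, the links are independent irreducible chains. By detailed balance, a position of type $(a,b)$ has stationary weight proportional to $M_{ab}$. A link with a given student of opinion $a$ therefore has a teacher of opinion $b$ with probability $M_{ab}n_b/F_a$. Under Rule E, each link belongs to that student with probability $F_a/Z$, so she has a teacher with probability $G(F_a/Z)$.

In a finite chain with irreducible fast blocks, the block index converges to the chain whose rates are the stationary averages of the slow rates [10]. This gives (1). □

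We call this the *rare-updating chain*. In the three-opinion model, its drift under Rule S is exactly the mean-field equation of [1]. That paper describes Rule E, for which the extra factor $G$ accounts for agents without teachers.

Let $n^0,n^1,\dots$ be the successive states, let $(a_j,b_j)$ be the type of the $j$th jump, and let $J$ be the number of jumps before freezing. A jump is an *extinction* if it removes the last holder of an opinion, and *regular* otherwise.

**Lemma 2.** Consider any chain with rates $n_an_br_{ab}(n)$ on active pairs, where $r_{ab}(n)>0$ if $n_an_b>0$. Suppose that $r_{ab}(n)\le B\,r_{ab}(n')$ whenever $n$ and $n'$ have the same support and it contains $a$ and $b$. On $\{J\ge m\}$ put
$$S_m=\sum_{j\le m,\ j\ \mathrm{regular}}\log\frac{r_{a_jb_j}(n^j)}{r_{a_jb_j}(n^{j-1})}.$$
Then, for every initial state and every $m\ge1$,
$$\mathbb E\left[e^{S_m};\,J\ge m\right]\le(4BqN^4m)^q.\tag{2}$$

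**Proof.** Let $\Lambda(n)$ be the total jump rate. Put
$$Q_{ab}(n)=\frac{n_an_br_{ab}(n)}{\Lambda(n)},\qquad W(n)=\prod_{a:\,n_a>0}n_a.$$
A path has probability $\prod_jQ_{a_jb_j}(n^{j-1})$. A regular jump of type $(a,b)$ from $n$ to $n'$ satisfies $n_an_b/(n'_an'_b)=W(n)/W(n')$. Hence
$$Q_{ab}(n)\,\frac{r_{ab}(n')}{r_{ab}(n)}=Q_{ab}(n')\,\frac{W(n)}{W(n')}\,\frac{\Lambda(n')}{\Lambda(n)}.\tag{3}$$
Multiply (3) over the regular jumps, and bound the probability of each extinction by 1.

There are at most $q-1$ extinctions, so the regular jumps form at most $q$ runs. Within a run the support is constant, and the ratios of $\Lambda$ telescope to at most $BN^2$.

An extinction multiplies $W$ by $(n_b+1)/n_b\le2$. So the ratios of $W$ over all regular jumps multiply to at most $2^qW(n^0)/W(n^m)\le(2N)^q$. Consequently
$$\mathbb P(\text{path})\,e^{S_m}\le(2BN^3)^q\prod_{j\ \mathrm{regular}}Q_{a_jb_j}(n^j).\tag{4}$$

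Now fix $n^m$, together with the positions and types of the extinctions. The path is recovered backwards from the types of its regular jumps, through $n^{j-1}=n^j+e_{a_j}-e_{b_j}$. Since $\sum_{a,b}Q_{ab}(n^j)=1$, the products in (4) sum to at most 1 over all such paths.

There are at most $(2N)^q$ choices of $n^m$. Each opinion has either no extinction, or one with a specified position and recipient. This gives at most $(1+m(q-1))^q\le(qm)^q$ further choices, and (2) follows. □

**Theorem 1.** Assume weak homophily and Rule S. From every initial state, the rare-updating chain satisfies
$$\mathbb P(J\ge m)\le\left(\frac N\gamma\right)^{11q}e^{-\gamma m/(2N)},\qquad \frac{\mathbb EJ}{N}\le\frac{24q}{\gamma}\log\frac N\gamma.$$

**Proof.** Deleting the opinions that are absent initially, we may assume $q\le N$. Two states with the same support satisfy $F_a(n')\le NF_a(n)$, so Lemma 2 applies with $B=N$.

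A jump of type $(a,b)$ lowers $F_a$ by $M_{aa}-M_{ab}\ge\gamma F_a/N$. It therefore raises $\log r_{ab}$ by at least $\gamma/N$. Writing $u=\gamma m/N$, we get $S_m\ge\gamma(m-q)/N\ge u-1$. By (2) and the inequality $u^q\le(2q/e)^qe^{u/2}$,
$$\mathbb P(J\ge m)\le e^{1-u}\left(\frac{4N^7u}{\gamma}\right)^q\le\left(\frac{8N^8}{\gamma}\right)^qe^{-u/2}\le\left(\frac N\gamma\right)^{11q}e^{-u/2}.$$
Summing over $m$ gives $\mathbb EJ\le(2N/\gamma)\,(11q\log(N/\gamma)+1)$, which implies the second bound. □

**Remark 1.** An agent who leaves a camp lowers the emergent payoff of those who stay. This raises the per-pair rate of the same departure, and Lemma 2 shows that such reinforcement cannot accumulate for long. Neither bound depends on the sizes of the positive $c_{ab}$.

Call the parameters *symmetric* if $c_{ab}=c_{ba}$ and $k_{ab}=k_{ba}$ for all $a,b$. Let $\kappa=\max M/\min M$.

**Theorem 2.** Fix $q,c,k,L$, and consider the rare-updating chain as $N\to\infty$.

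1. Assume weak homophily and Rule E. If the parameters are symmetric, or if $L\ge4\kappa\log(6\kappa/\gamma)$, then $\max_{n^0}\mathbb EJ=O(N\log N)$.
2. Let the parameters be symmetric with all $k_{aa}$ equal. Under either rule, $\max_{n^0}\mathbb EJ=O(N\log N)$ if and only if weak homophily holds. Otherwise $\max_{n^0}\mathbb EJ\ge\lfloor N^2/4\rfloor$.

Appendix A contains the proof. Part 2 covers every model in which confidence and breaking depend only on the distance between opinions in a finite metric space.

## 4 The logarithmic law survives at a fixed updating probability

In this section Rule S holds and $\phi>0$ is fixed. Initially, opinions are independent with law $z$, and teachers are independent and uniform. Let $\Delta$ be the probability simplex on $P$ and $\Delta^\circ$ its interior. The norm $\|\cdot\|$ is the $\ell^1$ norm.

Number the outgoing links of each agent. A word $v$ over $\{1,\dots,L\}$ then leads from an agent $i$ to an agent $i_v$. A *tree* $T$ is a finite nonempty set of words closed under taking prefixes, and its root $o$ is the empty word. For $\sigma\in P^T$, let $p_T^N(\sigma,t)$ be the fraction of agents $i$ such that, at time $t$, $i_v$ holds $\sigma_v$ for every $v\in T$.

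**Lemma 3.** As $N\to\infty$, $p_T^N(t)$ converges in probability to a deterministic law $p_T(t;z)$ that is smooth in $z\in\Delta$. On bounded time intervals, its derivatives in $z$ of each fixed order are $O(2^{|T|})$.

The proof is in Appendix B, which also gives the infinite system of equations satisfied by these limits.

Write $x=p_{\{o\}}$ for the opinion fractions and $\pi=p_{\{o,1\}}$ for the fractions of link types. Then
$$\dot x=\sum_{a,b}c_{ab}\pi_{ab}\,(e_b-e_a).\tag{5}$$
Since $\sum_b\pi_{ab}=x_a$, we have
$$x_a(t)\ge z_ae^{-t}.\tag{6}$$
The expected number of opinion changes per agent by time $t$ converges to
$$I(t)=\int_0^t\sum_{a,b}c_{ab}\pi_{ab}(s)\,ds.$$

The next lemma closes (5) exactly.

**Lemma 4.** Let $\rho\ge512/k_*^2$. For every $t$, the map $\Phi_t:z\mapsto x(t)$ is a diffeomorphism of $\Delta^\circ$. For $t\ge1$ and $a\ne b$, there are functions $R_{ab}$, independent of $z$, such that
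$$\pi_{ab}(t)=x_a(t)\,x_b(t)\,R_{ab}(t,x(t)),\qquad\left\|R_{ab}(t,\cdot)-\frac{M_{ab}}{f_a}\right\|_{C^1(\Delta)}\le C\rho^{-1/4}.$$
The constant $C$ depends only on $q$ and $k_*$.

The proof, in Appendix C, adapts the weighted norms of the Lyapunov–Perron method. That method is applied to adaptive weighted networks in [11]. The slaving of higher moments in discrete adaptive networks is discussed heuristically in [12].

**Theorem 3.** Assume weak homophily and Rule S. There is $\phi_0>0$, depending only on $q,L,k_*,\gamma$, with the following property. For every $\phi\in(0,\phi_0]$ and Lebesgue-almost every $z$, the infinite-population limit satisfies
$$\limsup_{t\to\infty}\frac{I(t)}{\log t}\le\frac{2q}{\gamma}.$$
For such $z$ and every $\delta>0$, the time in $[0,t]$ spent in $\{\sum c_{ab}x_ax_b\ge\delta\}$ is $O(\log t)$.

**Proof.** Let $\partial_{ab}$ be the derivative along $e_b-e_a$. For an active pair,
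$$\partial_{ab}\frac{M_{ab}}{f_a}=\frac{M_{ab}}{f_a}\cdot\frac{M_{aa}-M_{ab}}{f_a}\ge\gamma\,\frac{M_{ab}}{f_a},\qquad\frac{M_{ab}}{f_a}\ge k_*.$$
By Lemma 4 we can choose $\phi_0$ so that, for all active pairs and $t\ge1$,
$$\partial_{ab}R_{ab}\ge\frac\gamma2R_{ab},\qquad R_{ab}\ge\frac{k_*}{2}.\tag{7}$$

Give $\Delta^\circ$ the measure $\mu(dx)=dx/\prod_dx_d$. For $t\ge1$, equation (5) reads $\dot x=V(t,x)$, where $V=\sum c_{ab}x_ax_bR_{ab}(e_b-e_a)$. The function $x_ax_b/\prod_dx_d$ is constant along $e_b-e_a$. Therefore
$$\operatorname{div}_\mu V=\sum_{a,b}c_{ab}x_ax_b\,\partial_{ab}R_{ab}.\tag{8}$$
By (7), this is at least $\frac\gamma2\dot I$ along every trajectory.

Let $\omega_t(z)$ be the Jacobian of $\Phi_t$ with respect to $\mu$. Liouville's formula and $I(1)\le1$ give
$$\omega_t(z)\ge\omega_1(z)\,e^{\gamma(I(t)-1)/2}.$$

Fix a compact set $\mathcal K\subset\Delta^\circ$. By (6), every coordinate on $\Phi_t(\mathcal K)$ is at least a constant times $e^{-t}$. The largest coordinate is at least $1/q$, and integrating over the other $q-1$ coordinates gives $\mu(\Phi_t\mathcal K)=O(t^{q-1})$. Since $\Phi_t$ is injective and $\omega_1$ is bounded below on $\mathcal K$,
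$$\int_{\mathcal K}e^{\gamma I(t)/2}\,d\mu=O(t^{q-1}).$$

The subset of $\mathcal K$ on which $I(t)>(2q/\gamma)\log t$ thus has measure $O(1/t)$. Apply the Borel–Cantelli lemma along $t=2^i$, use that $I$ is nondecreasing, and exhaust $\Delta^\circ$ by compact sets. This proves the first claim. The second follows from $\dot I\ge\frac{k_*}2\sum c_{ab}x_ax_b$ for $t\ge1$. □

**Remark 2.** Under these assumptions, no compact set of unfrozen states attracts a positive measure of initial distributions. This excludes attracting mixed equilibria, limit cycles and chaotic attractors that stay away from the frozen states. The same proof covers the mean-field equation, in which $R_{ab}=M_{ab}/f_a$.

## 5 Applications and examples

### 5.1 The three-opinion model

For $K_0<K_1$, the emergent game has an internal Nash equilibrium exactly when $2/K_1<1/K_0+1/K_2$ [1, Lemma 5]. This criterion now acquires a global meaning.

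**Corollary 1.** Consider the three-opinion model with Rule S and $K_0<K_1$.

1. The worst-case expected freezing time of the rare-updating chain is $O(\log N)$ if the game has an internal Nash equilibrium. Otherwise it is $\Omega(N^{1/5})$.
2. Suppose that the game has an internal Nash equilibrium and that $\phi>0$ is small enough. For almost every $z$, the infinite population converges exponentially fast to neutral consensus or to a bi-polarization.

**Proof.** Put $y=x_\odot$. The count $n_\odot$ rises at rate $n_\odot\beta$ and falls at rate $n_\odot\alpha$, where
$$\beta=\frac1{K_1}\left(\frac{x_+}{f_+}+\frac{x_-}{f_-}\right),\qquad\alpha=\frac{1-y}{K_1f_\odot}.$$
On $y=0$ we have $\alpha=1$, and $\beta$ is a fractional linear function of $x_+x_-\in[0,1/4]$. It moves monotonically from $K_0/K_1<1$ to $(2/K_1)/(1/K_0+1/K_2)$.

Suppose that the internal equilibrium exists. The function $h=(1-2y)(\beta-\alpha)/(1-y)$ is bounded and tends to $K_0/K_1-1$ as $y\to1$. So $h\le-\eta$, for some $\eta>0$, whenever $y$ is near 0 or 1.

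Let $H(n)=\sum_{i\le n}1/i$. On unfrozen states, the drift of $H(n_\odot)+H(N-n_\odot)$ is at most $h$. Away from $y\in\{0,1\}$, the total jump rate $\Lambda$ is of order $N$. Hence this drift is at most $-\eta+C\Lambda/N$. By optional stopping and Theorem 1, the expected freezing time is at most $\eta^{-1}(2H(N)+C\,\mathbb EJ/N)=O(\log N)$.

For part 2, Lemma 4 gives $\frac d{dt}\log(y(1-y))=h+O(\rho^{-1/4})$ for $t\ge1$. By Theorem 3, almost every trajectory enters one of the two regions where $h\le-\eta$, after which $y(1-y)$ decays exponentially. If $y\to0$, then $\frac d{dt}\log x_\pm=O(y)$, so both $x_+$ and $x_-$ have positive limits.

Finally, suppose that there is no internal equilibrium. Then $\beta=\alpha$ at some point with $y=0$. Start within $O(N^{-1/2})$ of it, with $n_\odot=\lceil N^{1/2}\rceil$. Stop at time $N^{1/5}$ or after $N^{3/4}$ jumps, whichever comes first.

Until then $|\beta-\alpha|=O(N^{-1/4})$. Grönwall's inequality gives $\mathbb En_\odot=O(N^{1/2})$, so the expected number of jumps is $O(N^{7/10})$. With probability tending to 1, the stop therefore occurs at time $N^{1/5}$. The drift and martingale parts of $n_\odot$ have expected absolute sizes $O(N^{9/20})$ and $O(N^{7/20})$. Both are $o(N^{1/2})$, so the chain is still unfrozen with probability tending to 1. □

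### 5.2 Both logarithms are attained

**Proposition 1.** Assume Rule S.

1. Let $c_{ab}=k_{ab}=1$ for $a\ne b$, and $k_{aa}=1-\gamma$ with $\gamma\le1/2$. Suppose that $q$ divides $N$ and $q^3/\gamma\le\sqrt N$. From the balanced state, the rare-updating chain has $\mathbb EJ/N\ge q\log N/(200\gamma)$.
2. Let $q=3$, with $c_{12}=c_{23}=c_{31}=1$ and no other active pair. Under the assumptions of Theorem 3, $\liminf I(t)/\log t>0$ for every $z\in\Delta^\circ$.

**Proof.** (1) Jumps of type $(a,b)$ have rate $Nx_ax_bw_a$, where $w_a=(1+\frac{\gamma}{1-\gamma}x_a)^{-1}\in[\frac12,1]$. Let $Y=\sum_a(x_a-1/q)^2$, and let $\tau$ be the first time that $Y\ge q^{-2}$. Before $\tau$, every $x_a\le2/q$, and the drift of $Y$ is at most
$$\sum_{a,b}x_ax_b(x_b-x_a)(w_a-w_b)+\frac2N\le4\gamma\sum_ax_a\Big(x_a-\frac1q\Big)^2+\frac2N\le\frac{8\gamma}qY+\frac2N.$$
Hence $\mathbb P(\tau\le t)\le q^3e^{8\gamma t/q}/(4\gamma N)$. This is at most $1/4$ for $t=q\log N/(16\gamma)$. Before $\tau$, the total jump rate is at least $\frac N2(1-q^{-1}-q^{-2})\ge N/8$. Thus $\mathbb EJ\ge3Nt/32$.

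(2) This is cyclic competition of the kind studied in [13]. Read indices modulo 3. By (7) and the boundedness of $R$, there is $\delta>0$ such that $\dot x_{a+1}\ge\frac{k_*}4x_{a+1}$ whenever $x_a\ge1-2\delta$ and $t\ge1$.

Put $C=2+4/k_*$. By (6), for large $t$ no coordinate can stay above $1-2\delta$ throughout $[t,Ct]$. On that interval, either $\max_ax_a\le1-\delta$ throughout, or some coordinate varies by at least $\delta$. In both cases $I(Ct)-I(t)\ge\delta$ for large $t$. □

### 5.3 The updating probability must be small relative to homophily

**Proposition 2.** Assume Rule S and fix $L$. For every sufficiently small $\phi>0$, there are weakly homophilous parameters with $q=3$ and $k_*\ge1/5$ such that $I(t)$ grows linearly for all $z$ in a nonempty open set.

**Proof.** Put $\varepsilon=1/\rho$ and $(k_1,k_2,k_3)=(\frac14,1,1)$. Let $k_{ab}=k_a$ for $b\ne a$, and $k_{aa}=k_a-\varepsilon^2$. Take
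$$c_{12}=c_{23}=\tfrac14,\qquad c_{31}=1,\qquad c_{13}=\tfrac34,\qquad c_{21}=c_{32}=0.$$
Define $v_a=x_a\sum_dx_d(c_{da}-c_{ad})=x_a(x_{a-1}-x_{a+1})/4$.

In equation (B1), the link leading to a vertex $s$ now relaxes $p_T$ towards $p_{T\setminus T_s}\otimes p_{T_s}$ at a rate of order $\rho$. All remaining terms are bounded. Induction on $|T|$ gives $p_T=x^{\otimes T}+O(\varepsilon)$ for $|T|\le3$, uniformly in time.

Substitute this in the equation for $\pi$. For $a\ne b$, the difference $w_{ab}=\pi_{ab}-x_ax_b$ satisfies
$$\dot w_{ab}=-\rho k_aw_{ab}-\frac1L\,(c_{ab}x_ax_b+v_ax_b)+O(\varepsilon).$$
For $t\ge1$ it follows that $\dot x=V^\varepsilon(x)+O(\varepsilon^2)$, where
$$V^\varepsilon=\sum_{a,b}c_{ab}x_ax_b\left[1-\frac{\varepsilon}{Lk_a}\Big(c_{ab}+\frac{v_a}{x_a}\Big)\right](e_b-e_a).$$
The computation in (8) gives
$$\operatorname{div}_\mu V^\varepsilon=\frac\varepsilon L\sum_{a,b}x_ax_b\,\frac{c_{ab}(c_{ab}-c_{ba})}{k_a},$$
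which equals $-\varepsilon/(48L)$ at the barycentre.

The field $V^0=v$ vanishes at the barycentre and has nonzero imaginary eigenvalues there. So $V^\varepsilon$ has a nearby equilibrium with eigenvalues $\lambda_\varepsilon,\bar\lambda_\varepsilon$ of real part $-\varepsilon/(96L)+O(\varepsilon^2)$. Quadratic terms are nonresonant, and a coordinate change that is smooth in $\varepsilon$ removes them. In the resulting complex coordinate, the true trajectory satisfies
$$\dot\zeta=\lambda_\varepsilon\zeta+O(|\zeta|^3+\varepsilon^2).$$
For small $\varepsilon$, the disc $|\zeta|<\varepsilon^{3/4}$ traps trajectories from time 1 onwards, and $\dot I$ is bounded below on it. Its preimage under $\Phi_1$ is open and nonempty by Lemma 4. □

## 6 Conclusions

In [1], weak homophily is a standing assumption in a local analysis of three opinions. The results above identify it as a global mechanism. When students rewire rapidly, it permits only logarithmically many opinion changes per agent, whatever the number of opinions and the confidence rule. For distance-based models under rare updating, it is exactly the condition for the $O(\log N)$ bound. In the three-opinion chain under Rule S, the internal Nash equilibrium then decides whether those changes also take logarithmic time.

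The results have limits. Theorems 1 and 2 keep $N$ finite and let $\phi\to0$, while Theorem 3 keeps $\phi$ fixed and lets $N\to\infty$. We have not proved the $O(\log N)$ law with both limits removed. Rule E remains open at fixed $\phi$, and for asymmetric parameters at small degree. The general theorems do not say which frozen state is reached. Finally, Proposition 2 shows that weak homophily alone cannot yield the logarithmic law at all time scales.

## Appendix A. Proof of Theorem 2

**Part 1.** If $n_a\ge1$, then $w=F_a/Z\in[1/(\kappa N),1]$. On this range, the arithmetic–geometric mean inequality gives
$$\frac{wG'(w)}{G(w)}=\Big[\frac1{LN}\sum_{i=0}^{LN-1}(1-w)^{-i}\Big]^{-1}\le e^{-w(LN-1)/2}\le\psi_0:=e^{-L/(4\kappa)}.$$
Write $\mathrm d$ for an increment between two states with the same support. By the mean value theorem, for some $\psi\in[0,\psi_0]$,
$$\mathrm d\log r_{ab}=-(1-\psi)\,\mathrm d\log F_a-\psi\,\mathrm d\log Z.\tag{A1}$$
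So Lemma 2 applies with $B=\kappa$. In a regular jump of type $(a,b)$, we have $-\mathrm d\log F_a\ge\gamma/N$ and $|\mathrm d\log Z|\le2\kappa/N$.

If $L\ge4\kappa\log(6\kappa/\gamma)$, then (A1) is at least $(\gamma-3\kappa\psi_0)/N\ge\gamma/(2N)$. The proof of Theorem 1 then applies.

Now let the parameters be symmetric and $L$ arbitrary. A jump of type $(a,b)$ changes $Z$ by
$$2(F_b-F_a)+(M_{aa}+M_{bb}-2M_{ab}),$$
and the last bracket is positive. At a given state, let $g(F)=G(F/Z)/F$. Between the payoffs of opinions that are present, $g$ is of order $1/N$ and $-Fg'(F)/g(F)\ge1-\psi_0$. Pairing $(a,b)$ with $(b,a)$ shows that, for a constant $\eta>0$, the drift of $Z$ is at least
$$2\sum_{a<b}n_an_bc_{ab}M_{ab}(F_b-F_a)\big(g(F_a)-g(F_b)\big)\ge\frac\eta N\sum_{a,b}n_an_br_{ab}(F_a-F_b)^2.$$

Call a jump *steep* if $|F_a-F_b|>\delta N$ just before it. Since $Z=O(N^2)$, the expected number of steep jumps is $O(N)$ for each fixed $\delta>0$.

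Put $\gamma'=(1-\psi_0)\gamma/2$. For $\delta$ small and $N$ large, (A1) is at least $\gamma'/N$ on every regular jump that is not steep. On steep regular jumps it is at least $-2\kappa/N$. By Markov's inequality, outside an event of probability $1/4$ we have $S_m\ge\gamma'm/N-O(1)$ for all $m\le J$.

Lemma 2 now gives $\mathbb P(J\ge m)\le1/2$ for $m=\lceil CN\log N\rceil$ with $C$ large, uniformly in the initial state. The Markov property yields $\mathbb EJ\le2m$.

**Part 2.** Sufficiency follows from Theorem 1 and part 1. If weak homophily fails, some active pair has $M_{ab}\ge M_{aa}=M_{bb}$. Split the population as evenly as possible between $a$ and $b$.

Then $F_a-F_b=(M_{aa}-M_{ab})(n_a-n_b)$. Under either rule, the larger camp is therefore at least as likely as the smaller one to lose the next agent. We use the potential $n_an_b$, as in [2]. A jump of type $(a,b)$ changes it by $n_a-n_b-1$, so its expected change per jump is at least $-1$. It starts at $\lfloor N^2/4\rfloor$ and ends at 0. Optional stopping gives $\mathbb EJ\ge\lfloor N^2/4\rfloor$. □

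## Appendix B. Proof of Lemma 3

We explore backwards in time, as in the interaction graphs of [14]. Fix a horizon $t$. Give each agent independent *marks*:

* her initial teachers;
* her update times, each with a link number and a uniform variable;
* the selection times of her links, each with a uniform variable and a proposed new teacher.

Her *candidates* are her initial and proposed teachers. Their number has law $L+\mathrm{Poisson}(L\rho t)$.

Her opinion path before time $s$ is determined by her initial opinion, her marks, and her candidates' paths before her last update preceding $s$. If there is no such update, no candidate is needed. Her teachers at any time are determined by her marks, her own path and her candidates' paths.

Run this recursion on the Galton–Watson tree in which all candidates are distinct. Let $\mathcal D(i)$ be the set of agents whose initial opinions are consulted to find the paths of $i$ and her candidates on $[0,t]$. It depends only on the marks of $i$ and her descendants. In reversed time it is generated by a rate-one Markov branching process with the above offspring law. Hence $|\mathcal D(i)|$ has finite moments of all orders.

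Define $p_T$ as the law of the $T$-pattern at the root. Once the sets $\mathcal D(i)$ in the first $|T|$ generations are explored, the pattern is determined, and this exploration is almost surely finite. In the $N$-agent system, the explorations from two distinct agents can thus be coupled to independent trees with probability tending to 1. So $\mathbb Ep_T^N\to p_T$, and the variance tends to 0.

Given the marks, we can find the pattern by following actual teachers from the root. This reads at most $Q=|T|\max_i|\mathcal D(i)|$ initial opinions, where the maximum is over the first $|T|$ generations. The successive new opinions read are independent with law $z$. The conditional law of the pattern is therefore the image of $z^{\otimes Q}$ under a map that does not depend on $z$. Its $j$th derivative has norm at most $Q^j$.

Bounding a maximum by a sum gives, for $r\ge j$,
$$\mathbb EQ^j\le|T|^j\Big[(1+L+L\rho t)^{|T|}\,\mathbb E|\mathcal D|^r\Big]^{j/r}.$$
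For large $r$, this is $O(2^{|T|})$. Dominated differentiation proves the smoothness and the bound. □

We record the limiting equations. Let $v\ne o$ be a vertex of $T$ with parent $u$. Let $T_v$ be the subtree rooted at $v$, and put $T^v=(T\setminus T_v)\cup\{v\}$. The operator $\mathsf K_v$ multiplies a measure on $P^{T^v}$ by $k_{\sigma_u\sigma_v}$ and sums out $\sigma_v$. For any $v\in T$, the operator $\mathsf O_{v\ell}$ returns the change in the marginal on $T$ when $v$ updates from her teacher $v\ell$. Both are linear, with $\|\mathsf K_v\|\le1$ and $\|\mathsf O_{v\ell}\|\le2$.

A broken link acquires a uniform teacher, and coincidences among the agents in a pattern have vanishing probability. Bounded convergence in the forward equation for $\mathbb Ep_T^N$ therefore gives
$$\dot p_T=\rho\sum_{v\ne o}\Big[(\mathsf K_vp_{T^v})\otimes p_{T_v}-k_{\sigma_u\sigma_v}p_T\Big]+\frac1L\sum_{v\in T}\sum_{\ell=1}^L\mathsf O_{v\ell}\,p_{T\cup\{v\ell\}},\tag{B1}$$
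with $p_T(0)=z^{\otimes T}$. The case $T=\{o\}$ is (5).

## Appendix C. Proof of Lemma 4

Put $\Theta=16/k_*$ and $\lambda=4\Theta$. The hypothesis says that $\rho k_*\ge32\Theta=8\lambda$.

**Step 1: differentiating the equations.** Let $z(\theta)$ be a smooth curve in $\Delta^\circ$. For $1\le j\le4$, let $y_T^{(j)}(s)$ be the $j$th derivative of $p_T(s;z(\theta))$ at $\theta=0$. Define
$$A_j=\Theta^{-1}\|y^{(j)}_{\{o\}}\|,\qquad D_j=\sup_{|T|\ge2}\Theta^{-|T|}\|y_T^{(j)}\|,$$
$$U_j=\max(A_j,D_j),\qquad Y_j=\sum_{0<i<j}\binom jiU_iU_{j-i}.$$
By Lemma 3, these are bounded on bounded time intervals.

Fix $T$ with $|T|=n\ge2$. Differentiate (B1) $j$ times, and write $y=y^{(j)}$. Consider the bracket belonging to $v$. Since $|T^v|+|T_v|=n+1$, the terms in which both factors are differentiated have total norm at most $\Theta^{n+1}Y_j$. The term $(\mathsf K_vp_{T^v})\otimes y_{T_v}$ has norm at most $\Theta^{n-1}U_j$. What remains is
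$$(\mathsf K_vy_{T^v})\otimes p_{T_v}-k_{\sigma_u\sigma_v}y_T.$$

If $v$ is not a leaf, the first term has norm at most $\Theta^{n-1}U_j$. The second is $-k_*y_T$ plus a killing term.

If $v$ is a leaf, then $T^v=T$ and $p_{T_v}=x$. Split $k=k_*+(k-k_*)$. The first part gives $k_*\,y_{T\setminus\{v\}}\otimes x-k_*y_T$, whose first term again has norm at most $\Theta^{n-1}U_j$. The second part is a Markov generator applied to $y_T$, which resamples $\sigma_v$ from $x$ at rate $k_{\sigma_u\sigma_v}-k_*$.

The opinion terms have norm at most $2n\Theta^{n+1}U_j$. With $\nu=\rho k_*(n-1)$, we conclude that
$$\dot y_T=-\nu y_T+\mathcal G_T(s)\,y_T+\mathcal R_T.$$
Here $\mathcal G_T$ generates $\ell^1$ contractions, and
$$\Theta^{-n}\|\mathcal R_T\|\le\nu\left[\Big(\frac2{k_*\Theta}+\frac{4\Theta}{\rho k_*}\Big)U_j+\frac\Theta{k_*}Y_j\right]\le\nu\Psi_j,\qquad\Psi_j:=\frac14U_j+\frac\Theta{k_*}Y_j.$$
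For a leaf $v$ we have $p_T(0)=p_{T\setminus\{v\}}(0)\otimes z$. Leibniz's rule then gives $\Theta^{-n}\|y_T(0)\|\le\Psi_j(0)$. By Duhamel's formula,
$$\Theta^{-n}\|y_T(s)\|\le e^{-\nu s}\Psi_j(0)+\int_0^s\nu e^{-\nu(s-s')}\Psi_j(s')\,ds'.\tag{C1}$$

**Step 2: control by the present fractions.** Fix $t$, and put $[h]_j=\sup_{s\le t}e^{-j\lambda(t-s)}h(s)$. Since $\nu\ge2j\lambda$, inequality (C1) gives
$$[D_j]_j\le2[\Psi_j]_j\le\frac12[U_j]_j+\frac{2\Theta}{k_*}[Y_j]_j.$$
Integrating the root equation backwards from $t$ gives $A_j(s)\le A_j(t)+2\Theta\int_s^tD_j$. Hence $[A_j]_j\le A_j(t)+\frac12[U_j]_j$. Together these yield
$$[U_j]_j\le2A_j(t)+\frac{4\Theta}{k_*}\sum_{0<i<j}\binom ji[U_i]_i\,[U_{j-i}]_{j-i}.\tag{C2}$$

**Step 3: the diffeomorphism.** For $j=1$, (C2) gives $A_1(0)\le2e^{\lambda t}A_1(t)$. So the differential of $\Phi_t$ is invertible.

The map $\Phi_t$ is continuous on $\Delta$. It sends the boundary to the boundary, because absent opinions stay absent. By (6), it sends $\Delta^\circ$ into $\Delta^\circ$. It is thus a proper local diffeomorphism of $\Delta^\circ$, hence a covering map. As $\Delta^\circ$ is simply connected, $\Phi_t$ is a diffeomorphism.

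Define $\Pi(t,x)=\pi(t;\Phi_t^{-1}x)$. For a tangent vector $\xi$, apply (C2) to the curve $z(\theta)=\Phi_t^{-1}(x+\theta\xi)$. Here $A_1(t)=\|\xi\|/\Theta$, and $A_j(t)=0$ for $j\ge2$. Induction on $j$ bounds all directional derivatives of $\Pi$ up to order four, and the polarization identity bounds the mixed ones. Thus
$$\|\Pi(t,\cdot)\|_{C^4(\Delta^\circ)}\le C,\tag{C3}$$
uniformly in $t$ and $\rho$.

In particular, $\Pi(t,\cdot)$ extends to a $C^3$ function on $\Delta$. If $x_a\to0$ or $x_b\to0$, then $z_a\to0$ or $z_b\to0$ by (6), and so $\pi_{ab}\to0$. Hence $\Pi_{ab}$ vanishes on the faces $x_a=0$ and $x_b=0$.

**Step 4: comparison with rare updating.** Let $\Pi^0_{ab}(x)=x_ax_bM_{ab}/f_a(x)$. For $T=\{o,1\}$, equation (B1) reads
$$\dot\pi_{ab}=\rho\Big[x_b\sum_dk_{ad}\pi_{ad}-k_{ab}\pi_{ab}\Big]+O(1).$$
The bracket vanishes at $\Pi^0(x)$. The difference $w=\pi-\Pi^0(x(t))$ has zero row sums, and $\frac d{dt}\Pi^0(x(t))$ is bounded. The leaf decomposition of Step 1 gives $\dot w=-\rho k_*w+\mathcal G_Tw+O(1)$. Therefore, for $t\ge1$,
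$$\|w(t)\|\le2e^{-\rho k_*t}+C/\rho\le C'/\rho.$$
The interpolation inequality $\|h\|_{C^3}\le C\|h\|_{C^0}^{1/4}\|h\|_{C^4}^{3/4}$ holds on a simplex. Together with (C3), it gives $\|\Pi-\Pi^0\|_{C^3}\le C\rho^{-1/4}$.

Finally, suppose that $h\in C^r(\Delta)$ vanishes on $x_a=0$. For any $d\ne a$,
$$h(x)=x_a\int_0^1(\partial_{da}h)\big(x+s\,x_a(e_d-e_a)\big)\,ds.$$
Hence $\|h/x_a\|_{C^{r-1}}\le C\|h\|_{C^r}$. Apply this to $h=\Pi_{ab}-\Pi^0_{ab}$. By continuity, the quotient still vanishes on $x_b=0$, so we may also divide by $x_b$. The function $R_{ab}=\Pi_{ab}/(x_ax_b)$ then satisfies the stated $C^1$ bound. □
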